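# A Direct Proof of Level Set Boundedness for Semismooth Reformulations of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An NCP function turns the Karush-Kuhn-Tucker (KKT) system of a variational inequality into a system of equations. For NCP functions metrically equivalent to the minimum function, Qi (2006) proved that a level set of the associated merit function is bounded if a certain set of approximate KKT points is bounded and an $\epsilon$-Mangasarian-Fromovitz condition holds on its closure. We prove this theorem directly, under the same hypotheses. Truncating the multipliers reduces it to one application of the extreme value theorem and one triangle inequality, and gives a bound on the multipliers. We also show by an example that the converse stated by Qi for the minimum function is false, and we prove two corrected versions. Finally, we shorten the proof of Qi's nonsingularity theorem for regular pseudo-smooth NCP functions, which assumes partial positive definiteness and linear independence.

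**Mathematics Subject Classifications.** 65H10, 90C33.

**Key words:** Lagrange multipliers, level sets, Mangasarian-Fromovitz condition, NCP function, variational inequalities

## 1. Introduction

Let $F:\Re^n\to\Re^n$ be continuously differentiable, let $g:\Re^n\to\Re^p$ and $h:\Re^n\to\Re^q$ be twice continuously differentiable, and put
$$X=\{x\in\Re^n: g(x)\le 0,\ h(x)=0\}.$$
The variational inequality VI$(X,F)$ asks for $x^*\in X$ with $F(x^*)^T(x-x^*)\ge0$ whenever $x\in X$.

Write $P=\{1,\dots,p\}$, $Q=\{1,\dots,q\}$ and $z=(x,u,v)\in\Re^n\times\Re^p\times\Re^q$. Define
$$M(x)(u,v)=\sum_{i\in P}u_i\nabla g_i(x)+\sum_{j\in Q}v_j\nabla h_j(x),\qquad L(z)=F(x)+M(x)(u,v).$$
The KKT system of VI$(X,F)$ reads
$$L(z)=0,\qquad u\ge0,\quad g(x)\le0,\quad u^Tg(x)=0,\qquad h(x)=0. \tag{1.1}$$

DEFINITION 1.1 (NCP function). We call $\phi:\Re^2\to\Re$ an NCP function if its zeros are exactly the pairs $(a,b)$ with $a\ge0$, $b\ge0$ and $ab=0$.

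Two examples are $\phi_{\min}(a,b)=\min\{a,b\}$ and the Fischer-Burmeister function $a+b-\sqrt{a^2+b^2}$ [3]. For any NCP function $\phi$, the system (1.1) is equivalent to $H(z)=0$, where
$$H(z)=\Big(L(z),\ \big(\phi(u_i,-g_i(x))\big)_{i\in P},\ h(x)\Big).$$
With $\|\cdot\|$ the Euclidean norm, the merit function and its level sets are
$$\theta(z)=\tfrac12\|H(z)\|^2,\qquad Z_\epsilon=\{z:\|H(z)\|\le\epsilon\},\quad \epsilon>0.$$
A descent method for $\theta$ that starts in a bounded level set has an accumulation point, so one wants conditions under which $Z_\epsilon$ is bounded.

The main result of Qi [8, Theorem 2.2] gives such a condition. It belongs to the line of work begun by Gauvin [4], who showed that the Mangasarian-Fromovitz condition [6] characterizes boundedness of a nonempty multiplier set. Robinson [9] obtained local boundedness of the multipliers under perturbations. More recently, Jia and Grimmer [5] derived explicit multiplier bounds from a quantitative form of the condition.

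The only earlier proof of Qi's theorem that we know is the one in [8]. It follows the usual argument by contradiction (compare [1, Section 4]). After a lemma sorting the constraints into two cases, it takes an unbounded sequence in $Z_\epsilon$ and extracts limits of the primal points and of the normalized multipliers. It then recovers the sign and support of the limiting multiplier by comparing index sets along the sequence.

These steps are needed because a multiplier in $Z_\epsilon$ has only approximately the sign and support required by the constraint qualification. Our observation is that lowering each $u_i$ by a fixed amount, and cutting off at zero, makes both requirements hold exactly. The constraint qualification can then be applied at the given point, and the sequences and index set comparison disappear. Truncating small multipliers and minimizing over a unit sphere are both standard devices. We claim only their use to simplify this proof.

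Section 2 contains the proof. In Section 3 we show that the necessity half of [8, Theorem 2.3] is false as stated, and we replace it by two correct characterizations. Section 4 treats the nonsingularity theorem of [8], which extends a result of Facchinei, Fischer and Kanzow [2]. Section 5 concludes the paper. No proof below depends on a result from these references.

## 2. Boundedness of Level Sets

The definitions in this section are those of [8].

DEFINITION 2.1 (Metrical equivalence). An NCP function $\phi$ is metrically equivalent to $\phi_{\min}$, with constants $c_1,c_2>0$, if
$$c_1^{-1}|\min\{a,b\}|\le|\phi(a,b)|\le c_2|\min\{a,b\}|\qquad\text{for all }(a,b)\in\Re^2. \tag{2.1}$$

The Fischer-Burmeister function has this property [10]. Given $\epsilon>0$, put $\delta=c_1\epsilon$, and let $Y_\epsilon$ be the set of all $z$ satisfying
$$\|L(z)\|\le\epsilon,\qquad |\min\{u_i,-g_i(x)\}|\le\delta\quad(i\in P),\qquad |h_j(x)|\le\epsilon\quad(j\in Q). \tag{2.2}$$
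Each block of $H(z)$ has norm at most $\|H(z)\|$, so (2.1) gives $Z_\epsilon\subseteq Y_\epsilon$. Let
$$\bar X_\epsilon=\{x:(x,u,v)\in Y_\epsilon\text{ for some }u,v\}.$$
This is the set $\bar X_\epsilon$ of [8]. There the middle condition of (2.2) is written in an equivalent form: either $u_i\ge-\delta$ and $|g_i(x)|\le\delta$, or $|u_i|\le\delta$ and $g_i(x)\le\delta$.

DEFINITION 2.2 ($\epsilon$-Mangasarian-Fromovitz condition). This condition holds at $x$ if $M(x)(\alpha,\beta)\ne0$ for every nonzero $(\alpha,\beta)\in\Re^p\times\Re^q$ such that
$$\alpha\ge0,\qquad \alpha_i\big(|g_i(x)|-\delta\big)\le0\quad(i\in P). \tag{2.3}$$

Thus (2.3) says that $\alpha$ is nonnegative and vanishes outside $\{i:|g_i(x)|\le\delta\}$.

THEOREM 2.1 (Qi [8, Theorem 2.2]). *Let $\phi$ satisfy (2.1) and let $\epsilon>0$. Assume that $\bar X_\epsilon$ is bounded and that the $\epsilon$-Mangasarian-Fromovitz condition holds throughout $K=\operatorname{cl}\bar X_\epsilon$. Then $Y_\epsilon$, and hence $Z_\epsilon$, is bounded.*

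*Proof.* The set
$$S=\{(x,\alpha,\beta):\ x\in K,\ \|(\alpha,\beta)\|=1,\ \text{(2.3) holds}\}$$
is closed and bounded. By hypothesis, the continuous function $\|M(x)(\alpha,\beta)\|$ has no zero on $S$. It therefore has a lower bound $m>0$ on $S$.

Given $z\in Y_\epsilon$, put
$$\alpha_i=\max\{u_i-\delta,\,0\}\qquad(i\in P). \tag{2.4}$$
Since $u_i\ge-\delta$, we have $|u_i-\alpha_i|\le\delta$. If $\alpha_i>0$, then $u_i>\delta$, so the minimum in (2.2) equals $-g_i(x)$, and $|g_i(x)|\le\delta$. Hence $\alpha$ satisfies (2.3). By homogeneity in $(\alpha,v)$,
$$
\begin{aligned}
m\|(\alpha,v)\|\le\|M(x)(\alpha,v)\|&=\Big\|L(z)-F(x)-\sum_{i\in P}(u_i-\alpha_i)\nabla g_i(x)\Big\|\\
&\le\epsilon+\|F(x)\|+\delta\sum_{i\in P}\|\nabla g_i(x)\|.
\end{aligned}\tag{2.5}
$$
The last expression is bounded on the compact set $K$. Thus $x$, $(\alpha,v)$ and $u-\alpha$ are all bounded. □

*Remark 2.1.* The proof also gives the estimate
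$$\|(u,v)\|\le\delta\sqrt p+\frac1m\Big(\epsilon+\|F(x)\|+\delta\sum_{i\in P}\|\nabla g_i(x)\|\Big)\qquad(z\in Y_\epsilon).$$
It uses only the left inequality in (2.1) and the continuity of $F$, $g$, $\nabla g$ and $\nabla h$.

## 3. Necessary and Sufficient Conditions

We abbreviate the following property by $(C_\epsilon)$:

> $\bar X_\epsilon$ is compact, and the $\epsilon$-Mangasarian-Fromovitz condition holds at each of its points.

Theorem 2.3 of [8] states that, when $c_1=c_2=1$, the set $Z_\epsilon$ is bounded if and only if $(C_\epsilon)$ holds. The "if" part is contained in Theorem 2.1 above. The "only if" part, which is Lemma 2.2 of [8], fails even for a strongly monotone affine problem on an interval.

EXAMPLE 3.1. Take $n=1$, $p=2$, $q=0$, $\phi=\phi_{\min}$, $c_1=c_2=\epsilon=1$, and
$$F(x)=x,\qquad g_1(x)=x-1,\qquad g_2(x)=-x-1.$$
Then
$$\|H(z)\|^2=(x+u_1-u_2)^2+\min\{u_1,1-x\}^2+\min\{u_2,1+x\}^2.$$
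On $Z_1$ each term is at most $1$. This gives $u_1,u_2\ge-1$, $|x|\le2$ and $|u_1-u_2|\le3$. If both $u_1$ and $u_2$ exceeded $1$, the last two terms would have sum $(1-x)^2+(1+x)^2\ge2$, which is impossible. Hence $Z_1\subseteq[-2,2]\times[-1,4]^2$ is bounded.

On the other hand, $z=0$ lies in $Y_1$, so $0\in\bar X_1$. Since $|g_1(0)|=|g_2(0)|=1$ and $\nabla g_1+\nabla g_2=0$, property $(C_1)$ fails.

The argument in [8] uses the claim that a ray of multipliers violating Definition 2.2 stays in $Z_\epsilon$. In the example, $\|H(0,t,t)\|^2=2\min\{t,1\}^2$ for $t\ge0$, so the ray leaves $Z_1$. It does stay in $Y_1$, and this leads to the first correction.

THEOREM 3.1. *Let $\phi$ satisfy (2.1), let $\epsilon>0$, and put $\kappa=(1+q+pc_1^2c_2^2)^{1/2}$.*

(i) *$Y_\epsilon$ is bounded if and only if $(C_\epsilon)$ holds.*

(ii) *$(C_\epsilon)$ is sufficient for $Z_\epsilon$ to be bounded, and necessary for $Z_{\kappa\epsilon}$ to be bounded.*

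*In particular, $Z_\epsilon$ is bounded for some $\epsilon>0$ if and only if $(C_\epsilon)$ holds for some $\epsilon>0$.*

*Proof.* (i) Sufficiency is Theorem 2.1. Conversely, suppose that the closed set $Y_\epsilon$ is bounded. Then its projection $\bar X_\epsilon$ is compact. Let $(x,u,v)\in Y_\epsilon$, and let $(\alpha,\beta)$ satisfy (2.3) and $M(x)(\alpha,\beta)=0$. Along the ray
$$(x,\ u+t\alpha,\ v+t\beta),\qquad t\ge0, \tag{3.1}$$
the values of $L$ and $h$ are constant, as are the minima in (2.2) with $\alpha_i=0$. If $\alpha_i>0$, then
$$-\delta\le\min\{u_i,-g_i(x)\}\le\min\{u_i+t\alpha_i,-g_i(x)\}\le-g_i(x)\le\delta.$$
So the ray lies in $Y_\epsilon$, which forces $(\alpha,\beta)=0$.

(ii) On $Y_\epsilon$, (2.1) and (2.2) give $\|H(z)\|^2\le\epsilon^2+pc_2^2\delta^2+q\epsilon^2=\kappa^2\epsilon^2$. Thus $Z_\epsilon\subseteq Y_\epsilon\subseteq Z_{\kappa\epsilon}$, and (i) applies. □

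The second correction keeps the set $Z_\epsilon$ and changes the condition. For $J\subseteq P$, let
$$Z^J_\epsilon=\{z\in Z_\epsilon:u_i\ge-g_i(x)\text{ for all }i\in J\},$$
let $X^J_\epsilon$ be the projection of $Z^J_\epsilon$ onto the $x$-space, and let
$$U_J=\{(\alpha,\beta):\ \|(\alpha,\beta)\|=1,\ \alpha\ge0,\ \alpha_i=0\text{ for }i\notin J\}.$$

THEOREM 3.2. *Let $|\phi|=|\phi_{\min}|$ and $\epsilon>0$. Then $Z_\epsilon$ is bounded if and only if, for every $J\subseteq P$, the set $X^J_\epsilon$ is compact and $M(x)(\alpha,\beta)\ne0$ on $X^J_\epsilon\times U_J$.*

*Proof.* Suppose that the condition holds. Then $\|M(x)(\alpha,\beta)\|$ has a lower bound $m>0$ on the compact set $\bigcup_J(X^J_\epsilon\times U_J)$. Given $z\in Z_\epsilon$, define $\alpha$ by (2.4) with $\delta=\epsilon$, and let $J=\{i:\alpha_i>0\}$. For $i\in J$ we have $u_i>\epsilon\ge-g_i(x)$, so $x\in X^J_\epsilon$. Hence (2.5) holds. Since $x$ ranges over the compact set $X^\emptyset_\epsilon$ and $|u_i-\alpha_i|\le\epsilon$, the set $Z_\epsilon$ is bounded.

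Conversely, let $Z_\epsilon$ be bounded. Each $Z^J_\epsilon$ is closed, so $X^J_\epsilon$ is compact. Suppose that $z\in Z^J_\epsilon$, $(\alpha,\beta)\in U_J$ and $M(x)(\alpha,\beta)=0$. Along the ray (3.1), the minima with $i\in J$ remain equal to $-g_i(x)$, and the other minima, $L$ and $h$ are unchanged. The whole ray therefore lies in $Z_\epsilon$, a contradiction. □

## 4. Nonsingularity Conditions

In this section $\phi$ is an NCP function that is continuously differentiable away from the origin and satisfies, for $(a,b)\ne(0,0)$:

- (R1) $\nabla\phi(a,b)\ge0$ and $\nabla\phi(a,b)\ne0$;
- (R2) $\partial\phi(a,b)/\partial a=0$ if and only if $a>0$ and $b=0$.

Regular pseudo-smooth NCP functions, introduced in [7], have both properties by items (ii), (iii) and (v) of [8, Definition 3.2].

Fix $z$. For $i\in P$, let $(D_i,E_i)$ be the gradient of $\phi$ at $(u_i,-g_i(x))$ if this point is nonzero, and the gradient of $\phi$ at an arbitrary nonzero point otherwise. Each such choice defines a square matrix $W$ by
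$$W(d,\lambda,\mu)=\Big(\nabla_xL(z)d+M(x)(\lambda,\mu),\ \big(D_i\lambda_i-E_i\nabla g_i(x)^Td\big)_{i\in P},\ \big(\nabla h_j(x)^Td\big)_{j\in Q}\Big).$$
As in [8], $H$ is *A-regular* at $z$ if every such $W$ is nonsingular. Put
$$I=\{i:g_i(x)=0,\ u_i\ge0\},\qquad I_1=\{i:g_i(x)=0,\ u_i>0\}.$$

THEOREM 4.1 (Qi [8, Theorem 4.1]). *Let $\phi$ be as above, and assume that*

(a) *$d^T\nabla_xL(z)d>0$ for every nonzero $d$ orthogonal to all $\nabla g_i(x)$, $i\in I_1$, and all $\nabla h_j(x)$, $j\in Q$;*

(b) *the vectors $\nabla g_i(x)$, $i\in I$, and $\nabla h_j(x)$, $j\in Q$, are linearly independent.*

*Then $H$ is A-regular at $z$.*

*Proof.* By (R1), $D_i,E_i\ge0$ and $D_i+E_i>0$. By (R2), $D_i=0$ for $i\in I_1$, and $D_i>0$ for $i\notin I$.

Let $W(d,\lambda,\mu)=0$ and put $s_i=\nabla g_i(x)^Td$. From $D_i\lambda_i=E_is_i$ we obtain $s_i=0$ for $i\in I_1$, and
$$(D_i+E_i)\lambda_is_i=D_i\lambda_i^2+E_is_i^2\ge0\qquad(i\in P). \tag{4.1}$$
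Multiplying the first block by $d^T$ and using the third block gives
$$d^T\nabla_xL(z)d=-\sum_{i\in P}\lambda_is_i\le0.$$
Hence $d=0$ by (a). Now $D_i\lambda_i=0$, so $\lambda$ vanishes outside $I$. The first block becomes $M(x)(\lambda,\mu)=0$, and (b) gives $(\lambda,\mu)=0$. □

*Remark 4.1.* This kernel argument follows the plan of the proof in [8]. The only change is that (4.1) replaces the division of $P$ into three classes.

## 5. Concluding Remarks

Qi's sufficient condition for bounded level sets follows from the truncation (2.4) and the single estimate (2.5). The condition is not necessary for $Z_\epsilon$ to be bounded at the same $\epsilon$, even for the minimum function. For every NCP function metrically equivalent to the minimum function, it characterizes boundedness of $Y_\epsilon$, which lies between $Z_\epsilon$ and $Z_{\kappa\epsilon}$. For the minimum function itself, the same estimate yields the exact criterion for $Z_\epsilon$ in Theorem 3.2.
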